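# Minimax Functional Least Absolute Relative Error Regression from Noisy Curves, and the Limits of Covariance Cleaning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least absolute relative error (LARE) regression on a bounded functional covariate when all curves, including the one at which we predict, are observed with high-dimensional noise. The regression is Hölder of order $b\le1$, and the noise may be much larger in norm than the curves. We obtain an almost complete convergence rate determined by the small-ball probability and two norms of the noise covariance. For Gaussian noise, a suitably tuned exponential-time estimator attains it for every law of the curves, in terms of the smallest small-ball probability on the support. For doubling laws, a polynomial-time estimator attains its local version under sub-Gaussian noise. For white Gaussian noise, we prove a matching lower bound, logarithms included, around every law carried by a subspace of at most half the ambient dimension. Finally, we exhibit models in which the kernel estimator is polynomially slower with every semi-metric built from the mean and covariance of an independent sample of the same size. This includes Marčenko–Pastur cleaning.

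**Keywords:** functional data; relative error; measurement error; small-ball probability; minimax rate; random matrix theory; semi-metric

## 1. Introduction

A kernel predictor has to decide which curves of the sample are close to a new curve. Laksaci, Almanjahi and Rachdi [1] introduced the functional LARE estimator and gave the almost complete rate $m^b+\sqrt{\log n/(n\mathcal G(m))}$, where $m$ is the bandwidth and $\mathcal G$ the small-ball probability. Their theorem concerns exact curves and a fixed semi-metric. For noisy curves they propose a Mahalanobis distance whose covariance matrix is cleaned by random matrix theory (RMT). This raises two questions. How accurately can one predict from noisy curves, and does covariance cleaning reach that accuracy?

For exact curves, the kernel method is developed in [2], its relative error version in [3], and lower bounds in [4,5]. Kpotufe [6] obtained the optimal rates for doubling laws. For contaminated curves on a manifold, Lin and Yao [7] first smooth each curve and pay for the error of that step.

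Noisy high-dimensional distances are studied in [8–10]. These works rely on the inner product of two noise vectors being small compared with the squared distances of interest, which we do not assume. Multiscale and iterated local principal components appear in [11,12], and Wu [13] proposed a mainly algorithmic combination of global and local spectral shrinkage. Huang, Jiradilok and Mossel [14] use exhaustive search and refinement on fresh samples to denoise distances in a different model, where each pair of points has its own noisy measurement.

We answer both questions. Write $\sigma^2$ and $\tau$ for the operator and Hilbert–Schmidt norms of the noise covariance. When $\mathcal G(r)\asymp r^d$, our rate is

$$
\Big(\frac{\log n}{n}\Big)^{\frac b{2b+d}}+\Big(\frac{\tau^2\log n}{n}\Big)^{\frac b{d+4}}+(\sigma^2\log n)^{\frac b2}. \tag{1}
$$

Theorem 1 gives the rate for an arbitrary small-ball function, and Corollary 1 shows that it is optimal for white Gaussian noise. The upper bound needs bounded curves, but no smoothness, manifold or low-rank structure. Theorem 3 shows that covariance-based semi-metrics can replace the exponent $b/(d+4)$ by $b/(2d+4)$ or worse.

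The two noise conditions behind (1) have known counterparts for finitely many Gaussian clusters [15,16]. The difficulty here is to obtain a guarantee at every curve of a law with no cluster structure, when the norm of an individual curve cannot be estimated. We draw a dictionary by the exponential mechanism of [17], and prove by a leave-$k$-out argument that it covers any given point of the support with high probability. We also use U-centering [18], decoupling and nets [19], and the second moment method for spiked matrices [20].

Section 2 defines the estimators and Section 3 gives their rate. Section 4 treats the optimal bandwidth and the lower bounds. Examples and conclusions follow in Sections 5 and 6, and the proofs are in Appendix A.

## 2. Functional LARE Regression from Noisy Curves and Its Estimation

Curves recorded on a grid are elements of a Euclidean space $\mathcal X$ of arbitrary dimension $p$. Let $(T_i,S_i,\xi_i)$, $1\le i\le n$, be independent copies of $(T,S,\xi)$, with $S\ne0$. Fix a curve $t$ in the support $\mathcal K$ of $T$. We observe

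$$
(X_i,S_i),\quad X_i=T_i+\xi_i\quad(1\le i\le n),\qquad\text{and}\qquad X_0=t+\xi_0,
$$

where $\xi_0$ is independent of the sample. The curve $T_0:=t$ is unknown. The dimension and all laws may depend on $n\ge3$. The target is

$$
RER(t)=\arg\min_s\mathbb E\Big(\Big|\frac{S-s}{S}\Big|\ \Big|\ T=t\Big).
$$

Given a resolution $m$, a subsample $B_*$ and estimates $\widehat N(X_i)$ of $d_i:=\|T_i-t\|$, we take

$$
\widehat{RER}\in\arg\min_s\sum_{i\in B_*}M_i\Big|\frac{S_i-s}{S_i}\Big|,\qquad M_i=M\Big(\frac{\widehat N(X_i)}{20m}\Big), \tag{2}
$$

where $M$ is a kernel. We give two constructions of $\widehat N$. Neither uses the responses, and ties are broken by fixed measurable rules.

### 2.1. The Random Dictionary Distance

This construction has an integer parameter $k$.

*Step 1:* Split the sample into three parts $B',B'',B_*$, each of size at least $n/4$. For a $k$-subset $a\subset B'$, let $\bar X_a$ be the mean of its observed curves.

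*Step 2:* Put $\beta=m^{-2}\log n$. Draw an $n$-tuple $\mathbf a=(a_1,\dots,a_n)$ of such subsets with probability proportional to

$$
\exp\Big(-\beta\sum_{i\in B''}\min_{j\le n}\|X_i-\bar X_{a_j}\|^2\Big).
$$

*Step 3:* Let $a(y)$ be the entry of $\mathbf a$ that minimizes $\|y-\bar X_{a_j}\|$, and set

$$
\widehat N(y)^2=\|X_0-\bar X_{a(y)}\|^2-\|X_0-\bar X_{a(X_0)}\|^2 .
$$

### 2.2. The Local Random Matrix Distance

For $k\ge4$, let $H=I-k^{-1}\mathbf 1\mathbf 1^\top$. The U-centering of a symmetric $k\times k$ matrix $\Gamma$ is $\mathcal U(\Gamma)=H(\Gamma-\Delta)H$, where $\Delta$ is the unique diagonal matrix for which the result has zero diagonal.

Given a bound $D$ on the doubling constant defined in Section 3, put

$$
\pi_D=D^{-11},\quad \eta=10^{-5}\pi_D,\quad q=\lceil50/\eta\rceil,\quad L=\lceil\log_2(5/m)\rceil,\quad r_l=2^{L-l}m .
$$

Take disjoint blocks $B_0,\dots,B_{L-1}$ of sizes $|B_l|=\lfloor\frac n4(2^{l-L}+L^{-1})\rfloor$. The remaining indices, at least $n/2$ of them, form $B_*$. Start from $\widehat N_0\equiv0$ and repeat the following for $l=0,\dots,L-1$.

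*Step 1:* Select $I=\{i\in B_l:\widehat N_l(X_i)\le4r_l\}$. Put $k=|I|$ and $\Gamma=k^{-1}(\langle X_i,X_j\rangle)_{i,j\in I}$.

*Step 2:* Keep the eigenvalues $\lambda_j>\eta r_l^2$ of $\mathcal U(\Gamma)$, at most the $q$ largest, with orthonormal eigenvectors $w_j$. Define

$$
e_j=k^{-1/2}\sum_{i\in I}w_{ji}X_i,\qquad \Phi_l(y)=\big(\lambda_j^{-1/2}\langle e_j,y\rangle\big)_j\in\mathbb R^q,
$$

padding with zeros. If $k<4$, put $\Phi_l=0$.

*Step 3:* Round each coordinate of $\Phi_l(X_0)$ down to a multiple of $\kappa_l=r_l/(50\sqrt q)$, and call the result $z_l$.

*Step 4:* Put $\widehat N_{l+1}(y)=\|\Phi_l(y)-z_l\|$ if $\widehat N_l(y)\le2r_l$, and $\widehat N_{l+1}(y)=\widehat N_l(y)$ otherwise.

The output is $\widehat N=\widehat N_L$. It requires $L$ eigendecompositions of matrices of order at most $n$.

## 3. The Almost Complete Convergence of the Estimator

We write $c,C$ for positive constants that do not depend on $n,p,m$ or the noise level. Put

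$$
\mathcal G_u(r)=\mathbb P(\|T-u\|\le r),\qquad \mathcal G_{\min}(r)=\inf_{u\in\mathcal K}\mathcal G_u(r),
$$

$$
\psi(s,S)=|S|^{-1}(\mathbb 1_{S\le s}-\mathbb 1_{S>s}),\qquad\Psi(s,u)=\mathbb E[\psi(s,S)\mid T=u].
$$

We work under the following conditions.

**(H1)** The diameter of $\mathcal K$ is at most 1.

**(H2)** Given $T$, the noise $\xi$ is independent of $S$, and $\mathbb E[e^{\langle w,\xi\rangle}\mid T]\le e^{\langle w,\Sigma w\rangle/2}$ for all $w$. The same bound holds for $\xi_0$. We put $\sigma^2=\|\Sigma\|$ and $\tau^2=\operatorname{tr}\Sigma^2$.

**(H3)** With $\theta=RER(t)$, there are $b\in(0,1]$ and $\delta_0,c_0,C_0>0$ such that, for $|s-\theta|\le\delta_0$ and $u\in\mathcal K$,

$$
|\Psi(s,u)-\Psi(s,t)|\le C_0\|u-t\|^b,\qquad (s-\theta)\Psi(s,t)\ge c_0(s-\theta)^2 .
$$

**(H4)** $\mathbb E[|S|^{-j}\mid T]\le j!\,C_1^j$ for all $j\ge1$.

**(H5)** $C_2\mathbb 1_{[0,1]}\le M\le C_3\mathbb 1_{[0,1]}$, with $C_2>0$.

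One part of the theorem also uses the doubling condition

**(D)** $\mathcal G_u(2r)\le D\,\mathcal G_u(r)$ for all $u\in\mathcal K$ and $r>0$.

Conditions (H3)–(H5) play the role of the regularity, moment and kernel conditions in [1]. Condition (H2) allows correlated errors whose law depends on the curve. By compactness, (H1) already gives $\mathcal G_{\min}(r)>0$ for every $r>0$.

**Theorem 1.** *Assume (H1)–(H5), and consider either of the following cases.*

*(a) The noises are $N(0,\Sigma)$ and independent of the curves and responses, $G\le\mathcal G_{\min}(m)$, and $\widehat N$ is the distance of Section 2.1 with $k=\lfloor nG/8\rfloor$.*

*(b) Condition (D) holds, $G\le\mathcal G_t(m)$, and $\widehat N$ is the distance of Section 2.2.*

*There are $A,C$ and $m_0\in(0,1]$, depending only on the constants in (H3)–(H5) and, in case (b), on $D$, with the following property. If $m\le m_0$ and*

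$$
m^2\ge A\sigma^2\log n,\qquad nG\ge A\log n\Big(\frac1{m^{2b}}+\frac{\tau^2}{m^4}\Big), \tag{3}
$$

*then*

$$
\mathbb P\big(|\widehat{RER}-RER(t)|>Cm^b\big)\le n^{-2}.
$$

*In particular, $\widehat{RER}-RER(t)=O_{a.co.}(m^b)$ along any sequence satisfying these conditions.*

The noise energy $\operatorname{tr}\Sigma$ does not appear in (3). The theorem rests on two auxiliary results, in which $m\le1$ and (3) holds with $A$ large enough.

**Lemma 1.** *In case (a), with probability at least $1-n^{-3}$, $|\widehat N(X_i)-d_i|\le18m$ for all $i\in B_*$.*

**Lemma 2.** *In case (b), with probability at least $1-n^{-3}$, $|\widehat N(X_i)-d_i|\le\max(d_i,m)/5$ for all $i\in B_*$.*

## 4. The Optimal Smoothing Parameter and the Limits of the Random Matrix Metric

In this section the noise is $N(0,\sigma^2I_p)$ and independent of everything else, with $p\ge4$. Thus $\tau=\sigma^2\sqrt p$.

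### 4.1. A Lower Bound around a Given Law

Let $P$ be any law whose support has diameter at most $1/2$ and lies in a subspace $E$ of dimension $d_0\le p/2$. Here $\mathcal G_u$ and $\mathcal G_{\min}$ refer to $P$. Fix $t$ in its support and $0<h\le1/4$, and put $\phi(u)=(h-\|u-t\|)_+$. For a unit vector $v\perp E$, let $P_v$ be the law of

$$
T=T^\circ+\varepsilon\,\phi(T^\circ)\,v,
$$

where $T^\circ\sim P$ and $\varepsilon$ is an independent uniform sign. This splits the ball of radius $h$ around $t$ into two branches.

Since $\phi$ is 1-Lipschitz, the $P_v$-mass of the ball of radius $r$ around $u\pm\phi(u)v$ lies between $\frac12\mathcal G_u(r/2)$ and $\mathcal G_u(r)$. In particular, if $P$ satisfies (D), then $P_v$ does so with constant $2D^2$.

For $|\alpha|\le1/2$, consider the density

$$
f_\alpha(z)=\frac{z\,(1+\alpha\operatorname{sign}(z-2))}{4+\alpha},\qquad1\le z\le3 .
$$

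Under $f_\alpha$, the function $s\mapsto\mathbb E\psi(s,S)$ has slope in $[2/9,1]$ on $[1,3]$, vanishes at $2+\alpha/(1+|\alpha|)$, and is Lipschitz in $\alpha$. Given $T$, let $S$ have density $f_{\alpha(T)}$, where

$$
\alpha(y)=\tfrac\rho2\operatorname{sign}\langle y,v\rangle\,|\langle y,v\rangle|^b,\qquad\rho=\pm1 .
$$

Let the latent query be $T_0=t+\varepsilon_0hv$, with $\varepsilon_0=\pm1$. Denote this family of models, indexed by $(v,\rho,\varepsilon_0)$, by $\mathcal F(P,t,h)$. Its members satisfy (H1)–(H4) with absolute constants, and

$$
\rho\,\varepsilon_0\,\big(RER(T_0)-2\big)\ge h^b/3. \tag{4}
$$

**Theorem 2.** *There are absolute constants $c,C$ such that every estimator $\tilde\theta$, possibly randomized, satisfies*

$$
\sup_{\mathcal F(P,t,h)}\mathbb P\Big(|\tilde\theta-RER(T_0)|\ge\frac{h^b}3\Big)\ge c\exp\Big(-C\min\Big\{n\mathcal G_t(h)h^{2b},\ \frac{n\mathcal G_t(h)h^4}{\tau^2},\ \frac{h^2}{\sigma^2}\Big\}\Big).
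$$

### 4.2. The Optimal Bandwidth

For $P$ as above, let $g=\mathcal G_{\min}$ in case (a). In case (b), suppose that $P$ satisfies (D) with a fixed $D$, and let $g=\mathcal G_t$. Define

$$
m_*=\inf\Big\{m>0:\ m^2\ge\sigma^2\log n,\ \ n\,g(m)\ge\log n\,\big(m^{-2b}+\tau^2m^{-4}\big)\Big\}.
$$

Let $\mathcal M$ be the class of models with the present noise that satisfy (H1)–(H4) with the constants of Section 4.1, and whose small-ball probabilities are at least $\frac12g(r/2)$ for all $r$. In case (a), this bound is required on the whole support. In case (b), it is required at the query only, together with (D) with constant $2D^2$.

**Corollary 1.** *If $m_*\to0$, then $m_*^b$ is the optimal almost complete rate on $\mathcal M$. More precisely, for large $n$:*

*(i) with $m$ a large constant multiple of $m_*$, the estimator (2) has error at most $Cm_*^b$ with probability at least $1-n^{-2}$ in every model of $\mathcal M$;*

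*(ii) every estimator has error at least $cm_*^b$ with probability at least $cn^{-1/2}$ in some model of $\mathcal M$.*

### 4.3. Covariance-Based Metrics

Call $\widehat N(y)\ge0$ *covariance-based* if it is a measurable function of $y$, $X_0$, and the empirical mean and covariance matrix of $n$ observed curves. The function may depend on $P,t,h$ and $\sigma$. This covers the RMT metric of [1], every other eigenvalue cleaning, PCA and derivative semi-metrics, and distances between separately smoothed curves.

**Theorem 3.** *Take $\rho=\varepsilon_0=1$ and $d_0\le n/2-3$. There is an absolute constant $c_1>0$ such that, if*

$$
(d_0+1)h^2\log n\le c_1\tau,\qquad n\,\mathcal G_t(h)^2h^4\log^2n\le c_1\tau^2, \tag{5}
$$

*then every covariance-based $\widehat N$ has the following properties.*

*(i) Let $T_1=T_0=t+hv$ and $T_2=t-hv$, let $T_3,\dots,T_n$ be drawn from $P_v$, and compute the mean and covariance from $X_1,\dots,X_n$. For some $v$, $\mathbb P(\widehat N(X_1)<\widehat N(X_2))\le0.6$.*

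*(ii) Compute the mean and covariance from an independent sample of $n$ noisy curves from $P_v$. Use (2) with $B_*=\{1,\dots,n\}$, any deterministic $m$, and a kernel satisfying (H5). For some $v$, with probability at least $c$, either all weights vanish or $|\widehat{RER}-RER(T_0)|\ge ch^b$. Here $c$ depends only on $C_2/C_3$.*

The small-ball probability is squared in (5), but not in (3). The branching adds to the global covariance a spike of size at most $\mathcal G_t(h)h^2$. Under (5), this spike is below the detection threshold $\tau/\sqrt n=\sigma^2\sqrt{p/n}$ of [21]. For a doubling law, the spike within the ball has size of order $h^2$, and the threshold is only $\tau/\sqrt{n\mathcal G_t(h)}$.

## 5. Some Particular Cases

**Fractal-type curves.** If $g(r)\asymp r^d$, then $m_*^b$ has the order (1).

**The number of sampling points.** Take the norm $\|y\|^2=p^{-1}\sum_jy_j^2$ and independent Gaussian errors of fixed variance at the $p$ grid points. Then $\sigma^2\asymp\tau^2\asymp1/p$. Let $g(r)\asymp r^d$ and $\bar m=(\log n/n)^{1/(2b+d)}$. The noiseless rate $\bar m^b$ is attainable on $\mathcal M$ exactly when

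$$
p\gtrsim\bar m^{-2}\log n+\bar m^{-(4-2b)} .
$$

**The Marčenko–Pastur regime.** Let $P$ be uniform on a small cube of fixed dimension $d$, and let $p=n$, $\sigma^2=n^{-1/2}$ and $b=1$. Each noise vector has norm about $n^{1/4}$. The optimal rate is $(\log n/n)^{1/(d+4)}$, and Section 2.2 attains it in polynomial time. By Theorem 3(ii), covariance-based kernel estimators cannot do better than $(n\log^2n)^{-1/(2d+4)}$.

**Exponential-type curves.** Suppose that $\log(1/g(r))\asymp r^{-\gamma}$ at the scales involved, and that $\tau^2\le n^{1-c}$. Then $m_*\asymp(\log n)^{-1/\gamma}+\sigma\sqrt{\log n}$. This case is covered by Theorem 1(a).

## 6. Conclusions and Prospects

Noise in the curves adds two requirements to the usual bandwidth condition: $m^2\gtrsim\sigma^2\log n$ and $n\mathcal G(m)m^4\gtrsim\tau^2\log n$. They suffice in the two settings of Theorem 1, and cannot be relaxed for white Gaussian noise. Cleaning one global covariance matrix can miss this limit by a power of $n$, whereas repeated local cleaning reaches it for doubling laws.

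Our tuning depends on the model parameters, and the numerical constants were chosen to simplify the proofs. Data-driven tuning, smoothness $b>1$ and lower bounds for coloured noise are not treated. We also leave open whether case (a) has a polynomial-time version. The computational gaps found for clustering in [16] suggest that it may not.

## Appendix A

In the proofs of the upper bounds, $\vartheta=A^{-1/2}$ and the constants $c,C$ do not depend on $A$. Hence $C\vartheta$ can be made as small as we wish. Note that (3) forces $n\ge A$.

**Proof of Lemma 1.** By (3),

$$
k\ge\tfrac{A}{16}\log n,\qquad\sigma\sqrt{\log n}\le\vartheta m,\qquad\tau\sqrt{(\log n)/k}\le4\vartheta m^2. \tag{A1}
$$

*Preliminary events.* For $i\in\{0\}\cup B_*$, the expected number of latent curves of $B'$ within $m$ of $T_i$ is at least $2k$, and likewise for $B''$. By Chernoff's bound, all these counts are at least $k$, except with probability $2(n+1)e^{-k/4}$. Condition on latent curves with this property.

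Write $\bar X_a=\mu_a+\bar\xi_a$, where $\mu_a$ is the latent mean, and put $d_{ia}=\|T_i-\mu_a\|$. For $Z\sim N(0,\Sigma')$, Lemma 1 of [22] gives, with probability at least $1-2e^{-y}$,

$$
\big|\|Z\|^2-\operatorname{tr}\Sigma'\big|\le2\|\Sigma'\|_{HS}\sqrt y+2\|\Sigma'\|y .
$$

Apply this and the Gaussian tail bound with $y=7k\log n$, and take a union bound over the at most $n^k$ subsets. By (A1), except with probability $Cn^{-5}$, for all $a$ and all $i\notin B'$,

$$
\Big|\|\bar\xi_a\|^2-\frac{\operatorname{tr}\Sigma}k\Big|\le C\vartheta m^2,\quad|\langle\bar\xi_a,T_i-\mu_a\rangle|\le C\vartheta m\,d_{ia},\quad\|\Sigma^{1/2}\bar\xi_a\|\le\frac{C\vartheta m^2}{\sqrt{\log n}} .
$$

Condition also on noises of $B'$ that satisfy these bounds. For $i\notin B'$, including $i=0$, define

$$
D_{ia}=\|X_i-\bar X_a\|^2-\|\xi_i\|^2-\frac{\operatorname{tr}\Sigma}k=\|T_i-\bar X_a\|^2-\frac{\operatorname{tr}\Sigma}k+2\langle\xi_i,T_i-\bar X_a\rangle .
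$$

Replacing $\|X_i-\bar X_a\|^2$ by $D_{ia}$ changes neither Step 2 nor Step 3. The variable $D_{ia}$ is affine in $\xi_i$, and

$$
|\mathbb ED_{ia}-d_{ia}^2|\le C\vartheta m(m+d_{ia}),\qquad\operatorname{sd}(D_{ia})\le\frac{C\vartheta m(m+d_{ia})}{\sqrt{\log n}}. \tag{A2}
$$

*The dictionary covers a given curve.* Fix $u\in\{T_i:i\in\{0\}\cup B_*\}$. Choose $k$-subsets $a^*\subset B'$ and $J\subset B''$ whose latent curves lie within $m$ of $u$. Call $\mathbf a$ *bad* if $\|\mu_{a_j}-u\|>6m$ for all $j$.

Let $i\in J$, and let $a$ be an entry of a bad tuple. Then $d_{ia^*}\le2m$ and $d_{ia}\ge5m$. By (A2) and the Gaussian Laplace transform,

$$
\mathbb E\,e^{\beta(D_{ia^*}-D_{ia})}\le\exp\big(\beta[4m^2-(1-C\vartheta)d_{ia}^2]\big)\le n^{-20}. \tag{A3}
$$

Introduce the weights with $J$ left out,

$$
W(\mathbf a)=\exp\Big(-\beta\sum_{i\in B''\setminus J}\min_jD_{ia_j}\Big).
$$

For each $i\in B''\setminus J$, mark one position $j$ attaining the minimum. Fewer than $n$ positions are marked. Replacing the first unmarked entry by $a^*$ does not decrease $W$, and this map on tuples is at most $n^{k+1}$-to-one. The normalizing constant of Step 2 is therefore at least

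$$
\prod_{i\in J}e^{-\beta D_{ia^*}}\sum_{\mathbf a\ni a^*}W(\mathbf a)\ \ge\ n^{-k-1}\prod_{i\in J}e^{-\beta D_{ia^*}}\sum_{\mathbf a}W(\mathbf a).
$$

Let $\overline W$ be $W$ normalized to have sum one. Then

$$
\mathbb P(\mathbf a\text{ is bad}\mid\text{data})\le n^{k+1}\sum_{\mathbf a\text{ bad}}\overline W(\mathbf a)\prod_{i\in J}\sum_{j=1}^ne^{\beta(D_{ia^*}-D_{ia_j})}.
$$

Neither $\overline W$ nor the set of bad tuples depends on the independent noises $(\xi_i)_{i\in J}$. Integrating over them and using (A3) bounds the probability by $n^{k+1}n^{-19k}\le n^{-17}$. Hence, except with probability $(n+1)n^{-17}$, every $T_i$ with $i\in\{0\}\cup B_*$ is within $6m$ of some $\mu_{a_j}$.

*The distances.* For these $i$, the noise $\xi_i$ is independent of the dictionary. By (A2) and a union bound, except with probability $Cn^{-5}$,

$$
|D_{ia_j}-d_{ia_j}^2|\le m(m+d_{ia_j})\qquad\text{for all such }i\text{ and all }j .
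$$

Thus $x=d_{i,a(X_i)}$ satisfies $x^2-m(m+x)\le43m^2$, which gives $x\le8m$.

For $i\in B_*$, put $d=\|t-\mu_{a(X_i)}\|$, so that $|d-d_i|\le8m$. Since $\widehat N(X_i)^2=D_{0,a(X_i)}-D_{0,a(X_0)}$, we have $|\widehat N(X_i)^2-d^2|\le md+74m^2$. Hence $|\widehat N(X_i)-d|\le(1+\sqrt{74})m\le10m$. For large $A$, the exceptional probabilities add up to less than $n^{-3}$. □

The proof of Lemma 2 uses three facts. We write $\operatorname{off}(\cdot)$ for a matrix with its diagonal set to zero.

**Lemma A1.** *Let $\Xi$ have $k$ independent rows satisfying the Laplace bound in (H2). Let $F$ be a fixed matrix and $y\ge k$. With probability at least $1-3e^{-y}$,*

$$
\|F\Xi^\top\|\le C\big(\|F\Sigma^{1/2}\|_{HS}+\|F\Sigma^{1/2}\|\sqrt y\big),\qquad\|\operatorname{off}(\Xi\Xi^\top)\|\le C(\tau\sqrt y+\sigma^2y).
$$

**Proof.** For $\|x\|\le1$, the vector $\zeta=\Xi^\top x$ satisfies the same Laplace bound. Let $Z$ be an independent standard Gaussian vector. For $0\le s\le1/(4\|F\Sigma^{1/2}\|^2)$,

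$$
\mathbb Ee^{s\|F\zeta\|^2}=\mathbb Ee^{\sqrt{2s}\langle Z,F\zeta\rangle}\le\mathbb Ee^{s\|\Sigma^{1/2}F^\top Z\|^2}\le e^{2s\|F\Sigma^{1/2}\|_{HS}^2}. \tag{A4}
$$

Next, $x^\top\operatorname{off}(\Xi\Xi^\top)x$ is the average of $4\langle\zeta_J,\zeta_{J^c}\rangle$ over all subsets $J$, where $\zeta_J=\sum_{i\in J}x_i\xi_i$. By independence and (A4), for $|s|\le1/(6\sigma^2)$,

$$
\mathbb Ee^{4s\langle\zeta_J,\zeta_{J^c}\rangle}\le\mathbb Ee^{8s^2\|\Sigma^{1/2}\zeta_J\|^2}\le e^{16s^2\tau^2}.
$$

Jensen's inequality gives the same bound for the average. Apply Chernoff's bound at level $e^{-4y}$ on a $1/4$-net of the unit sphere with at most $9^k$ points. Each of the two norms is at most twice the corresponding maximum over the net. □

**Lemma A2.** *The map $\mathcal U$ is well defined and linear. It vanishes on diagonal matrices and depends on $\Gamma$ only through $H\Gamma H$. Moreover,*

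$$
\|\mathcal U(\Gamma)-H\Gamma H\|\le4\max_i|(H\Gamma H)_{ii}|,\qquad\|\mathcal U(\Gamma)\|\le5\|\Gamma\| .
$$

**Proof.** For diagonal $\Delta$, we have $(H\Delta H)_{ii}=(1-2/k)\Delta_{ii}+k^{-2}\operatorname{tr}\Delta$. Hence $\max_i|(H\Delta H)_{ii}|\ge(1-3/k)\|\Delta\|\ge\|\Delta\|/4$. The linear system defining $\Delta$ is therefore invertible, and all the claims follow. □

**Lemma A3.** *Let $R$ be symmetric, with $\|R-UU^\top\|\le\lambda$. Put $R^+=\sum_{\lambda_j>\lambda}\lambda_j^{-1}w_jw_j^\top$, the sum being over the eigenpairs of $R$. Then, for all vectors $\delta$ and $x$,*

$$
\big|\,\|(R^+)^{1/2}U\delta\|-\|\delta\|\,\big|\le\tfrac52\|\delta-U^\top x\|+\sqrt{5\lambda}\,\|x\| .
$$

**Proof.** Write $K=UU^\top=R+Z$. We have $\|R^+\|\le1/\lambda$, $\|R^+R\|\le1$ and $\|RR^+R-R\|\le\lambda$. Hence $\|(R^+)^{1/2}U\|^2=\|(R^+)^{1/2}K(R^+)^{1/2}\|\le2$. Also,

$$
KR^+K-K=(RR^+R-R)-Z+ZR^+R+RR^+Z+ZR^+Z
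$$

has norm at most $5\lambda$. For $\delta=U^\top x$, the two squared norms in the statement thus differ by at most $5\lambda\|x\|^2$. Passing to a general $\delta$ costs at most $(1+\sqrt2)\|\delta-U^\top x\|$. □

**Proof of Lemma 2.** By (3), $L\le C\log n$. Also $L\le Cm^{-2b}$. Fix a level $l$, and put $r=r_l$ and $\nu=|B_l|\mathcal G_t(5r)$. Then $\nu\ge\frac18nG(2^{l-L}+L^{-1})$, so

$$
\nu\ge cA\log n,\qquad\sigma\sqrt{\log n}\le\vartheta r,\qquad\tau\sqrt{(\log n)/\nu}\le C\vartheta r^2. \tag{A5}
$$

Call $i$ *later* if it belongs to $B_*$ or to some $B_{l'}$ with $l'>l$. Let $\mathcal T$ consist of $t$ and of the later curves $T_i$ with $d_i\le5r/2$. This set is independent of the block $B_l$.

*Counts.* Put $I^*=\{i\in B_l:d_i\le5r\}$ and $J(u)=\{i\in B_l:\|T_i-u\|\le r/250\}$. For $u\in\mathcal T$, condition (D) gives $\mathcal G_u(r/250)\ge\pi_D\mathcal G_u(8r)\ge\pi_D\mathcal G_t(5r)$. By Chernoff's bound, except with probability $Cn^{-5}$,

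$$
|I^*|\le2\nu,\qquad|J(u)|\ge\pi_D\nu/2\quad(u\in\mathcal T). \tag{A6}
$$

*Noise within the block.* Let $V$ and $\Xi$ have rows $T_i-t$ and $\xi_i$, for $i\in I^*$. Conditionally on the latent curves, apply Lemma A1 with $y=2\nu$ and with $F=V$, $F=(u-t)^\top$ and $F=\Sigma^{1/2}$. By (A5), except with probability $Cn^{-5}$, for all $u\in\mathcal T$,

$$
\begin{gathered}
\|V\Xi^\top\|+\|\operatorname{off}(\Xi\Xi^\top)\|\le C\vartheta\nu r^2,\qquad\|\Xi(u-t)\|\le C\vartheta\sqrt\nu\,r^2,\\
\|\Sigma^{1/2}\Xi^\top\|\le C\vartheta r^2\sqrt{\nu/\log n}.
\end{gathered}\tag{A7}
$$

These bounds remain true for every subset of the rows, however it is selected.

*Noise outside the block.* The vectors $e_j$ of level $l$ are independent of each later $\xi_i$. Except with probability $Cn^{-5}$, we thus have, for all $j$ and all later $i$,

$$
|\langle e_j,\xi_i\rangle|\le C\sqrt{\log n}\,\|\Sigma^{1/2}e_j\| . \tag{A8}
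$$

The query needs a separate argument, because it influences the selection through the $z_l$. For each word $\omega\in(\{-1,0,1\}^q)^L$, define an auxiliary run of the algorithm in which

$$
z_l=\kappa_l\big(\lfloor\Phi_l(t)/\kappa_l\rfloor+\omega_l\big).
$$

Each auxiliary run is independent of $\xi_0$, and there are $3^{qL}\le n^C$ of them. Hence, except with probability $n^{-5}$, (A8) holds with $i=0$ at all levels of all auxiliary runs.

All the events above hold together, at all levels, with probability at least $1-n^{-3}$. We work on their intersection.

*Induction.* We show that $z_0,\dots,z_{l-1}$ coincide with those of some auxiliary run, and that

$$
|\widehat N_l(X_i)-d_i|\le\max(d_i,r_l)/5\qquad(i\in B_l\cup\dots\cup B_{L-1}\cup B_*). \tag{A9}
$$

This is true for $l=0$, since $r_0\ge5$. Assume it at level $l$. Then (A8) also holds for $i=0$, and

$$
\{i\in B_l:d_i\le3r\}\subset I\subset I^* .
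$$

In particular $J(u)\subset I$ for $u\in\mathcal T$, and $\pi_D\nu/2\le k\le2\nu$.

Restrict $V$ and $\Xi$ to $I$, and put $U=HV/\sqrt k$ and $\lambda=\eta r^2$. Since $H\Gamma H=k^{-1}H(V+\Xi)(V+\Xi)^\top H$, Lemma A2 and (A7) give

$$
\|\mathcal U(\Gamma)-UU^\top\|\le400r^2/k+C\vartheta r^2\le\lambda/2 .
$$

As $\operatorname{tr}UU^\top\le25r^2$, Weyl's inequality shows that at most $q$ eigenvalues of $\mathcal U(\Gamma)$ exceed $\lambda$. So all of them are kept. Their eigenvectors are orthogonal to $\mathbf 1$, whence

$$
e_j=U^\top w_j+k^{-1/2}\Xi^\top w_j,\qquad\|\Sigma^{1/2}e_j\|\le C\vartheta r^2/\sqrt{\log n}.
$$

By (A8), $\|\Phi_l(\xi_i)\|\le C\vartheta r\le\kappa_l$ for $i=0$ and for all later $i$. The case $i=0$ shows that $z_l$ has the auxiliary form. This propagates the first claim.

Now let $i$ be later. If $\widehat N_l(X_i)>2r$, then $d_i>r$ by (A9). The estimate is unchanged, and its error is at most $d_i/5$.

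Otherwise $d_i\le5r/2$, so $T_i\in\mathcal T$. Put $\delta=T_i-t$ and

$$
x=\sqrt k\Big(\frac{\mathbf 1_{J(T_i)}}{|J(T_i)|}-\frac{\mathbf 1_{J(t)}}{|J(t)|}\Big).
$$

Then $x\perp\mathbf 1$ and $\|\delta-U^\top x\|\le2r/250$. By (A6), $\|x\|^2\le8/\pi_D$. Lemma A3 with $R=\mathcal U(\Gamma)$ gives

$$
\big|\,\|\Phi_l(\delta)\|-d_i\big|\le\frac r{50}+\frac r{50}+\frac{\|\Xi\delta\|}{\sqrt{k\lambda}}\le\frac r{25}+C\vartheta r .
$$

Finally,

$$
\Phi_l(X_i)-z_l=\Phi_l(\delta)+\Phi_l(\xi_i)-\Phi_l(\xi_0)+(\Phi_l(X_0)-z_l),
$$

and the last term has norm at most $r/50$. Hence $|\widehat N_{l+1}(X_i)-d_i|\le3r/50+C\vartheta r\le r_{l+1}/5$. This completes the induction, and (A9) at $l=L$ is the lemma. □

**Proof of Theorem 1.** On the event of Lemma 1 or Lemma 2, $M_i\ge C_2$ when $d_i\le m$, and $M_i=0$ when $d_i>38m$. By Chernoff's bound, except with further probability $n^{-3}$, the number $K$ of nonzero weights is at least $nG/8\ge m^{-2b}\log n$.

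Condition on the latent curves, the noises and the dictionary. The weights are then fixed, and the responses are independent with their laws given the $T_i$. By (H4) and Bernstein's inequality, for a fixed $s$ and with probability at least $1-n^{-3}$,

$$
\Big|\sum_iM_i\big(\psi(s,S_i)-\Psi(s,T_i)\big)\Big|\le C\big(\sqrt{K\log n}+\log n\big)\le CKm^b .
$$

If $|s-\theta|\le\delta_0$, then (H3) yields

$$
\Big|\frac{\sum_iM_i\psi(s,S_i)}{\sum_iM_i}-\Psi(s,t)\Big|\le C'm^b .
$$

Use this at $s_\pm=\theta\pm2C'm^b/c_0$, which is allowed when $m\le m_0$. The sum $\sum_iM_i\psi(s,S_i)$ is the right derivative of the convex criterion (2). It is negative at $s_-$ and positive at $s_+$, so every minimizer lies in $[s_-,s_+]$. The exceptional probability is at most $4n^{-3}\le n^{-2}$. □

**Proof of Theorem 2.** By (4), an error smaller than $h^b/3$ determines the sign $\rho\varepsilon_0$. We bound the error of testing this sign in two ways.

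First fix $v$ and $\varepsilon_0=1$, and test $\rho$. The densities $f_\alpha$ are bounded below and Lipschitz in $\alpha$. The Kullback–Leibler divergence between the two experiments is therefore $\mathrm{KL}\le Cn\mathcal G_t(h)h^{2b}$. By the Bretagnolle–Huber inequality, the two error probabilities add up to at least $\frac12e^{-\mathrm{KL}}$.

Next fix $\rho=1$, and draw $v$ and $\varepsilon_0$ uniformly. Reveal all the $T_i^\circ$ and $\varepsilon_i$, $i\ge1$. Given these, the responses and the components in $E$ carry no information on $(v,\varepsilon_0)$. The components in $E^\perp$ are

$$
X_i^\perp=h_iv+\sigma Z_i,\qquad X_0^\perp=\varepsilon_0hv+\sigma Z_0,\qquad h_i=\varepsilon_i\phi(T_i^\circ),
$$

with independent standard Gaussian vectors $Z_i$.

Put $\Lambda^2=\sum_{i\ge1}h_i^2$. If $\Lambda=0$, the testing error is $1/2$. Otherwise let $Y=\Lambda^{-1}\sum_ih_iX_i^\perp=\Lambda v+\sigma Z$. The likelihood of $\varepsilon_0$ is proportional to

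$$
\mathbb E_v\exp\big(\langle v,\Lambda Y+\varepsilon_0hX_0^\perp\rangle/\sigma^2\big),
$$

which increases with $\|\Lambda Y+\varepsilon_0hX_0^\perp\|$. The Bayes test is thus $\operatorname{sign}\langle Y,X_0^\perp\rangle$. Given $(v,Y)$, its error is the standard Gaussian upper tail at $z=h\langle v,Y\rangle/(\sigma\|Y\|)$.

For a small absolute $c$, the events

$$
\Lambda^2\le2n\mathcal G_t(h)h^2,\qquad\langle v,Z\rangle\le0,\qquad\|Z-\langle v,Z\rangle v\|^2\ge cp
$$

are independent, and each has probability at least $1/2$. On their intersection,

$$
z\le\bar z:=\min\big\{h/\sigma,\ Ch^2\sqrt{n\mathcal G_t(h)}/\tau\big\}.
$$

The Gaussian tail at $\bar z$ is at least $ce^{-\bar z^2}$. Taking the larger of the two testing bounds proves the theorem. □

**Proof of Corollary 1.** The inequalities defining $m_*$ hold at $2m_*$. Hence (3) holds with $m=Cm_*$ and $G=\frac12g(m/2)$, for $C$ large. Theorem 1 gives (i).

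For (ii), take $h=cm_*$ with $c<1/2$. In case (a), choose $t$ with $\mathcal G_t(h)\le2g(h)$. In both cases $\mathcal F(P,t,h)\subset\mathcal M$. One of the defining inequalities fails at $m_*/2$, so the minimum in Theorem 2 is at most $4(2c)^{2b}\log n$. It remains to take $c$ small. □

For Theorem 3, draw $v$ uniformly. Let $X_i=u_i+h_iv+\xi_i$ for $i=0,1,2$, where the pairs $(u_i,h_i)\in E\times[-h,h]$ are independent of everything else. Take $n'\in\{n-2,n\}$ further noisy curves from $P_v$, called *reference curves*. Let $\mathcal O$ consist of $X_0,X_1,X_2$ and the mean and covariance of the reference curves. Write $\mathbb E_0$ for expectation when $v$ is replaced by $0$.

**Lemma A4.** *Under the assumptions of Theorem 3, there is an event $\Omega$ with $\mathbb P(\Omega)\ge0.96$ such that, for every measurable $Q$ with $|Q|\le n^4$,*

$$
\big|\mathbb E[\mathbb 1_\Omega Q(\mathcal O)]-\mathbb E_0[\mathbb 1_\Omega Q(\mathcal O)]\big|\le10^{-3}\big(1+\mathbb E_0|Q(\mathcal O)|\big).
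$$

*The event depends only on the $T_i^\circ$, the signs $\varepsilon_i$ and the $E$-components of the reference curves.*

**Proof.** Let $\mathbf h'=(\varepsilon_i\phi(T_i^\circ))_i\in\mathbb R^{n'}$. Let $\Pi'$ be the orthogonal projector onto the span of $\mathbf 1$ and the $d_0$ columns of observed $E$-coordinates of the reference curves. The signs are independent of $\Pi'$ and the $T_i^\circ$. Hence $\mathbb E\|\Pi'\mathbf h'\|^2\le(d_0+1)h^2$, while $\mathbb E\|\mathbf h'\|^2\le n\mathcal G_t(h)h^2$. Let $\Omega$ be the event that both squared norms are at most 50 times these bounds. By Markov's inequality, $\mathbb P(\Omega)\ge0.96$.

Condition on all the $T_i^\circ$, $\varepsilon_i$, $(u_i,h_i)$ and $E$-components, and assume $\Omega$. Put $\mathbf h=(h_0,h_1,h_2,\mathbf h')$ and $\Pi=I_3\oplus\Pi'$. The $E^\perp$-components form a matrix $Y=\mathbf hv^\top+\sigma Z$, and $\mathcal O$ is a function of $\Pi Y$ and $Y^\top Y$.

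Let $O$ be Haar distributed among the orthogonal matrices that fix the range of $\Pi$ pointwise. Replacing $Y$ by $OY$ leaves $\mathcal O$ unchanged, and $OY$ has the law of $(O\mathbf h)v^\top+\sigma Z$. Let $\mathcal L_{\mathbf h}$ be its likelihood ratio with respect to $\sigma Z$.

Put $J=4\log n$. By Nelson's theorem [23], the Ornstein–Uhlenbeck operator with correlation $J^{-1/2}$ is a contraction from Gaussian $L^2$ to $L^J$. It maps $\mathcal L_{\sqrt J\mathbf h}$ to $\mathcal L_{\mathbf h}$. With $(O',v')$ an independent copy of $(O,v)$, it follows that

$$
1+\|\mathcal L_{\mathbf h}-1\|_J^2\le\mathbb E\exp\Big(\frac{J\langle O\mathbf h,O'\mathbf h\rangle\langle v,v'\rangle}{\sigma^2}\Big).
$$

The even moments of a coordinate of a uniform unit vector in $\mathbb R^N$ are at most those of $N(0,1/N)$. We use this first for $\langle v,v'\rangle$, with $N\ge p/2$. We then use it for $\omega$ in

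$$
\langle O\mathbf h,O'\mathbf h\rangle=\|\Pi\mathbf h\|^2+\|(I-\Pi)\mathbf h\|^2\omega,
$$

with $N\ge n'-d_0-1\ge n/2$. This gives

$$
1+\|\mathcal L_{\mathbf h}-1\|_J^2\le\mathbb E\,e^{J^2\langle O\mathbf h,O'\mathbf h\rangle^2/\tau^2}\le e^{2J^2\|\Pi\mathbf h\|^4/\tau^2}\Big(1-\frac{8J^2\|\mathbf h\|^4}{n\tau^2}\Big)^{-1/2}.
$$

On $\Omega$, condition (5) with $c_1$ small yields $\|\mathcal L_{\mathbf h}-1\|_J\le10^{-3}/e$.

By Hölder's inequality, the conditional difference of expectations is at most

$$
10^{-3}e^{-1}n^{4/J}(\mathbb E_0|Q|)^{1-1/J}\le10^{-3}(1+\mathbb E_0|Q|),
$$

where $\mathbb E_0$ is also conditional. Averaging over the conditioning variables completes the proof. □

**Proof of Theorem 3.** It suffices to prove both statements on average over $v$.

(i) Take $n'=n-2$. The event $\widehat N(X_1)<\widehat N(X_2)$ is a function of $\mathcal O$. When $v$ is replaced by $0$, the curves $X_1$ and $X_2$ are exchangeable, so this event has probability at most $1/2$. By Lemma A4, its actual probability is at most $0.5+0.002+0.04<0.6$.

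(ii) Take $n'=n$, and let $\mathcal W=\{y:\widehat N(y)\le20m\}$. Given $v$, $X_0$ and the reference curves, let $\pi_\pm$ be the probability that a new noisy curve with sign $\varepsilon=\pm1$ falls in $\mathcal W$. Let $\pi_0$ be the mass of $\mathcal W$ under the law of $T^\circ+\xi$, and put $\bar\pi=\max(\pi_0,n^{-2})$.

Apply Lemma A4 with $X_1,X_2$ drawn independently on the same branch, and with

$$
Q=\bar\pi^{-2}\big(\mathbb 1_{\mathcal W}(X_1)-\pi_0\big)\big(\mathbb 1_{\mathcal W}(X_2)-\pi_0\big).
$$

Here $|Q|\le n^4$, $\mathbb E_0|Q|\le4$ and $\mathbb E_0[\mathbb 1_\Omega Q]=0$. Therefore

$$
\mathbb E\big[\mathbb 1_\Omega(\pi_\pm-\pi_0)^2/\bar\pi^2\big]\le0.005 .
$$

By Markov's inequality, with probability at least $0.9$, both $|\pi_+-\pi_0|$ and $|\pi_--\pi_0|$ are at most $\bar\pi/2$. Fix such an outcome.

If $\pi_0<n^{-2}$, all weights vanish with probability at least $1-3/(2n)\ge1/2$. Otherwise $\pi_-\ge\pi_+/3$, so a curve falling in $\mathcal W$ has $\varepsilon=-1$ with probability at least $1/4$. In this second case, condition on the set of indices falling in $\mathcal W$, and suppose that it is nonempty.

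Put $\theta=RER(T_0)$ and $s=\theta-c_2h^b$. For the selected indices, the variables $M_i\psi(s,S_i)$ are independent, identically distributed and bounded by $C_3$. Their variance is at least $cC_2^2$, because both signs of $S_i-s$ have conditional probability bounded below.

On the negative branch, $RER(T_i)\le2\le\theta-h^b/3$, so $\Psi(s,T_i)\ge\frac29(\frac13-c_2)h^b$. On the positive branch, $RER(T_i)\le\theta$, so $\Psi(s,T_i)\ge-c_2h^b$. For $c_2$ small in terms of $C_2/C_3$, the variables therefore have nonnegative mean.

Their centered sum $Z$ satisfies $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,

$$
\mathbb P(Z>0)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge c .
$$

When $Z>0$, the right derivative of (2) at $s$ is positive, and so $\widehat{RER}\le\theta-c_2h^b$. □

## References

1. Laksaci, A., Almanjahi, I.M. and Rachdi, M., 2025. Nonparametric functional least absolute relative error regression: Application to econophysics. Preprint, doi:10.20944/preprints202512.0947.v1.
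2. Ferraty, F. and Vieu, P., 2006. *Nonparametric Functional Data Analysis: Theory and Practice*. Springer.
3. Demongeot, J., Hamie, A., Laksaci, A. and Rachdi, M., 2016. Relative-error prediction in nonparametric functional statistics: Theory and practice. *Journal of Multivariate Analysis*, 146.
4. Mas, A., 2012. Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics*, 6.
5. Meister, A., 2016. Optimal classification and nonparametric regression for functional data. *Bernoulli*, 22.
6. Kpotufe, S., 2011. k-NN regression adapts to local intrinsic dimension. *Advances in Neural Information Processing Systems*, 24.
7. Lin, Z. and Yao, F., 2021. Functional regression on the manifold with contamination. *Biometrika*, 108.
8. El Karoui, N., 2010. On information plus noise kernel random matrices. *Annals of Statistics*, 38.
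9. Vandaele, R., Kang, B., De Bie, T. and Saeys, Y., 2021. The curse revisited: When are distances informative for the ground truth in noisy high-dimensional data? arXiv:2109.10569.
10. Li, K., Kluger, Y. and Landa, B., 2025. Recovering the Euclidean geometry of high-dimensional data under heterogeneous noise. arXiv:2507.18520.
11. Little, A.V., Maggioni, M. and Rosasco, L., 2017. Multiscale geometric methods for data sets I: Multiscale SVD, noise and curvature. *Applied and Computational Harmonic Analysis*, 43.
12. Puchkin, N. and Spokoiny, V., 2022. Structure-adaptive manifold estimation. *Journal of Machine Learning Research*, 23.
13. Wu, H.-T., 2024. Design a metric robust to complicated high dimensional noise for efficient manifold denoising. arXiv:2401.03921.
14. Huang, H., Jiradilok, P. and Mossel, E., 2026. Denoising distances in metric measure spaces. arXiv:2606.18301.
15. Ndaoud, M., 2022. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50.
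16. Even, B., Giraud, C. and Verzelen, N., 2024. Computation-information gap in high-dimensional clustering. *Conference on Learning Theory*.
17. McSherry, F. and Talwar, K., 2007. Mechanism design via differential privacy. *IEEE Symposium on Foundations of Computer Science*.
18. Székely, G.J. and Rizzo, M.L., 2014. Partial distance correlation with methods for dissimilarities. *Annals of Statistics*, 42.
19. Vershynin, R., 2018. *High-Dimensional Probability*. Cambridge University Press.
20. Perry, A., Wein, A.S., Bandeira, A.S. and Moitra, A., 2018. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 46.
21. Baik, J., Ben Arous, G. and Péché, S., 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33.
22. Laurent, B. and Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28.
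23. Nelson, E., 1973. The free Markoff field. *Journal of Functional Analysis*, 12.
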